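# Unconditional Pseudorandom Unitaries for Forward-Query Learners with Few Ancillas and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical query lower bounds for efficiently implementable unitaries rest on the moments of a design. They stop applying once a learner can feed the process its own output more often than the order of the design. We remove this limit for learners that have fewer ancilla qubits than the process has qubits.

Suppose a learner makes $T$ noiseless forward calls to an $n$-qubit unitary, and keeps $a$ ancilla qubits and $S=\mathrm{poly}(n)$ classical bits during each call. We construct random circuits of size $(S+n)\,\mathrm{poly}(n)$ that every such learner distinguishes from a Haar-random unitary with advantage only
$$\mathcal O\Big(T^6\big((2^a+S+n)/2^n\big)^{1/6}\Big).$$
The calls may be adaptive, coherent and controlled, and no computational assumption is used. For $a\le0.99n$ the circuits withstand $2^{\Omega(n)}$ calls, whereas some exact $t$-designs fail after $2t$ calls.

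We deduce lower bounds for statistical queries that are themselves exponentially long experiments of this kind. We also obtain a deterministic encryption scheme that is secure against such learners. Inverse calls, and learners with $n$ or more ancillas, are not covered.

## 1 Introduction

Wadhwa and Doosti [1] introduced statistical queries to quantum processes (QPSQs). A query names an input state and an observable, and returns an estimate of the expectation value after one use of the process, without ancillas. They proved that a unitary 2-design looks like the maximally depolarizing channel to exponentially many such queries. For a Haar-random unitary the number is doubly exponential. They left ancilla-assisted queries to future work, and asked whether lower bounds in their model can prove a cryptographic scheme secure.

One obstacle is that whoever holds a device can use it many times before measuring. Phase estimation, randomized benchmarking and dynamical decoupling all do so, and they need few ancillas or none. A $t$-design gives no guarantee about such experiments beyond $t$ uses, and its circuits must grow with $t$. Pseudorandom unitaries do give a guarantee, but under computational assumptions [3, 4].

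This leads to the question we study. *Can a circuit of polynomial size look Haar-random, unconditionally, to a learner that has limited memory but can run coherent experiments of exponential length?*

For classical functions, a positive answer would imply $\mathsf{NP}\not\subseteq\mathsf{L}/\mathrm{poly}$. Deciding whether $\kappa+1$ output bits come from some $\kappa$-bit key is an $\mathsf{NP}$ problem, and a small branching program can reread these bits whenever it needs them. The output of a scrambling unitary cannot be read and reread in this way. We show that this difference is enough, provided the learner's ancilla is too small to hold a whole output state.

### 1.1 Our Contributions

**Unconditional pseudorandom unitaries.** We build a unitary from $\mathcal O(n)$ independent designs acting on nested subspaces. Theorem 1 shows that it has the distinguishing bound stated in the abstract. Between forward calls the learner may apply any channel, including measurements and resets. The limits of $a$ ancillas and $S$ bits apply only while a call is being made. We also show that a single design does not suffice.

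**Hardness of learning from coherent statistical queries.** We let one statistical query return the acceptance probability of a whole experiment of this kind. The algorithm that issues the queries has unlimited memory. For $S+n\le r\le 2^{n/4}$, circuits of size $r\,\mathrm{poly}(n)$ require $\Omega(4^r)$ queries, provided the tolerance is at least twice the error in Theorem 1 (Theorem 2).

**Application to cryptography.** Applying the unitary is a stateless, deterministic and length-preserving encryption scheme. It is secure under chosen-plaintext attack against the bounded-memory learners above (Theorem 3).

### 1.2 Related work

**Statistical queries and limited quantum memory.** Besides [1], Wadhwa and Doosti defined statistical queries that use several copies of a process in parallel [2]. Learners without quantum memory need exponentially many calls to tell a Haar-random unitary from the depolarizing channel [7, 8]. Proposition 1 is a version of this statement for coherent, controlled calls. Our main task is to replace the Haar measure by small circuits.

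**Quantum pseudorandomness.** Pseudorandom unitaries were defined in [3] and constructed from one-way functions in [4]. Haar-random unitaries can also be simulated by a machine whose state grows with the number of calls [6]. The closest earlier work is by Ghosh, Subramanian and Zhan [5]. They show unconditionally that 2-designs fool shallow, geometrically local circuits making one parallel layer of calls. Their learners are wide and shallow, while ours are narrow and exponentially deep.

**Iterated restrictions.** Our construction follows a classical strategy of Ajtai and Wigderson [9]. One fixes part of a random object with bounded independence, treats the rest as noise, and repeats. Haramaty, Lee and Viola [10] and Forbes and Kelley [11] developed this approach for small-space tests. Chen, Jin, Williams and Wu [12] used it for a hash function iterated on its own output. Our new step handles the fact that the remaining randomness is reused in superposition.

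**Hardware security and bounded storage.** Quantum physically unclonable functions have been based on Haar-random unitaries [13], pseudorandom unitaries [14] and designs [15]. Memory bounds are an established source of unconditional security, both classical [16] and quantum [17].

### 1.3 Organization of the paper

Section 2 collects background, and Section 3 defines the access model. Section 4 states and proves the main theorem. Sections 5 and 6 give the consequences for learning and cryptography.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The Haar measure is $\mu_H$, and $\Phi_{\rm dep}$ is the maximally depolarizing channel.

Let $Z$ be an operator on $\mathbb C^d\otimes\mathcal N$. Then $\overline{\rm tr}\,Z$ is its partial trace over $\mathbb C^d$ divided by $d$, and $Z^{\rm pt}$ is its partial transpose on $\mathbb C^d$. We abbreviate $V\otimes I$ to $V$.

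For a random matrix or scalar $F$, let
$$\|F\|_{(r)}=\big(\mathbf E\|F\|^{2r}\big)^{1/2r}.$$
The maximum of at most $4^r$ random variables has $(r)$-norm at most twice the largest of their $(r)$-norms.

**Definition 1 (Designs).** A measure $\nu$ on the unitary group is a *$(t,\delta)$-design* if
$$|\mathbf E_\nu f-\mathbf E_{\mu_H}f|\le\delta\max_U|f(U)|$$
for every polynomial $f$ of degree at most $t$ in the entries of $U$ and at most $t$ in their conjugates.

**Lemma 1 (Efficient designs, from [18]).** There is a constant $c>0$ such that, for $m\ge2$ and $t\le c2^{m/2}$, some $(t,\delta)$-design on $m$ qubits consists of circuits with $\mathcal O(m^3(mt+\log(1/\delta)))$ two-qubit gates.

*Proof.* By [18, Theorem 1.5], a Haar-random gate on a random pair of qubits has spectral gap $\Omega(m^{-3})$ in the representation $U^{\otimes t}\otimes\bar U^{\otimes t}$. Take the product of $s$ such gates and a uniformly random $(t+1)$-th root of unity. The phase removes all monomials with unequal degrees in $U$ and $\bar U$.

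The polynomials in Definition 1 span a space of dimension at most $(4^m+1)^{2t}$. By Peter–Weyl and Cauchy–Schwarz, the error is therefore at most $e^{-\Omega(s/m^3)}(4^m+1)^t\max|f|$. ∎

**Lemma 2 (Concentration, [19, Theorem 15 and Corollary 17]).** Let $g$ be a pair of independent Haar-random $m\times m$ unitaries, with the Euclidean metric. Every real $\lambda$-Lipschitz function $f$ satisfies
$$\mathbf{Pr}[f(g)>\mathbf Ef+s]\le e^{-ms^2/12\lambda^2}.$$
The underlying log-Sobolev inequality also gives $\mathbf{Var}f\le\mathcal O(1/m)\,\mathbf E\|\nabla f\|^2$ for smooth $f$.

The next lemma is a form of the approximate orthogonality of permutation operators [20]. A polynomial is *holomorphic* if it involves no conjugated entries.

**Lemma 3 (Gaussian comparison).** Let $c^2\le d$. Let $V$ be Haar-random in dimension $d$, and let $\xi$ be a $d\times d$ matrix of independent complex Gaussians of variance $1/d$. If $\Xi$ is a vector-valued holomorphic polynomial, homogeneous of degree $c$, then for every operator $Z$,
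$$\big|\mathbf E\langle\Xi(\xi),Z\Xi(\xi)\rangle-\mathbf E\langle\Xi(V),Z\Xi(V)\rangle\big|\le\frac{c^2}{d}\,\|Z\|\,\mathbf E\|\Xi(V)\|^2 .$$

*Proof.* Let $M_\xi$ and $M_V$ be the second-moment matrices of $\mathrm{vec}(\xi)^{\otimes c}$ and $\mathrm{vec}(V)^{\otimes c}$. Wick's formula gives $M_\xi=d^{-c}\sum_{\pi\in S_c}\pi\otimes\pi$. The Weingarten formula [21] gives $M_\xi=M_V(I\otimes\Theta)$, where $\Theta=\sum_\pi d^{\,\mathrm{cycles}(\pi)-c}\pi$ is central and Hermitian. Hence
$$M_\xi-M_V=M_V^{1/2}\big(I\otimes(\Theta-I)\big)M_V^{1/2}.$$
Finally, $\|\Theta-I\|\le\prod_{i<c}(1+i/d)-1\le c^2/d$. ∎

## 3 Coherent Experiments on Quantum Processes

**Definition 2 (Experiment).** An *$(a,S,T)$-experiment* of dimension $d$, with $T\ge1$, acts on
$$\mathcal K=(\mathbb C^d\otimes\mathbb C^b)\oplus\mathcal K_0,\qquad b=2^a .$$
The first summand is the *active* subspace, and $\mathcal K_0$ has any finite dimension. A *call* to $U$ applies $\hat U=(U\otimes I)\oplus I$.

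There is a finite set $\Sigma$ of outcomes. For every *history* $h\in\Sigma^j$ with $0\le j\le T$, there is an instrument with Kraus operators $\{M_{h,e}\}_{e\in\Sigma}$. The experiment applies $T+1$ instruments, each selected by the earlier outcomes, and makes a call between consecutive ones. It accepts if the last outcome lies in a fixed subset of $\Sigma$.

Two histories $h,h'$ of equal length are *equivalent* if $M_{hz,e}=M_{h'z,e}$ for all continuations $z$ and all $e$. We require the following.

1. There are at most $2^S$ equivalence classes of each length.
2. The first instrument is a state preparation. That is, its average output does not depend on its input, and all histories of length one are equivalent.

We write $p(U)$ for the acceptance probability and $\bar p$ for its Haar average. The experiment is *uncontrolled* if $\mathcal K_0=0$.

This covers every algorithm that holds only the query register, $a$ more qubits and $S$ classical bits during each call. To see this, split its channels into Kraus operators and include the new value of the classical memory in the outcome. The space $\mathcal K_0$ allows controlled calls. The instruments may depend on the time and may be arbitrarily hard to implement. Our bounds extend to random choices of experiment by convexity.

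**Definition 3 (Coherent statistical query).** The oracle $\mathsf{CStat}_U$ takes an $(a,S,T)$-experiment and a tolerance $\tau$, and returns a number within $\tau$ of $p(U)$.

Up to rescaling the observable, the oracle $\mathsf{QPStat}$ of [1] is the uncontrolled case with $a=0$ and $T=1$.

## 4 Pseudorandom Unitaries from Nested Designs

Fix integers $a,S\ge0$ and $r\ge S+n$, and put
$$\gamma=\frac{2^a+r}{2^n},\qquad L=\Big\lfloor\tfrac13\log_2(1/\gamma)\Big\rfloor .$$
We assume $\gamma\le1/8$. For $0\le\ell<L$, draw $W_\ell$ and $C_\ell$ independently from any $(6nr,2^{-4nr})$-design on $n-\ell$ qubits. Define
$$U_L=I,\qquad U_\ell=W_\ell\,(I\oplus U_{\ell+1})\,C_\ell,\qquad U=U_0. \tag{1}$$
Here $I\oplus V$ means $|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes V$.

**Theorem 1 (Nested designs are pseudorandom).** There is an absolute constant $c_0$ such that, for $U$ as in (1) and every $(a,S,T)$-experiment of dimension $2^n$,
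$$\|p(U)-\bar p\|_{(r)}\le\epsilon:=c_0\,T^6\gamma^{1/6}.$$
In particular,
$$|\mathbf E\,p(U)-\bar p|\le\epsilon\qquad\text{and}\qquad\mathbf{Pr}\big[|p(U)-\bar p|>2\epsilon\big]\le4^{-r}.$$
For uncontrolled experiments, the same bounds hold with $\bar p$ replaced by the acceptance probability on $\Phi_{\rm dep}$.

For $r\le2^{n/4}$ and large $n$, Lemma 1 supplies the designs, because $n-L\ge2n/3$. Adding controls costs $\mathrm{poly}(n)$ gates per gate, so $U$ has $r\,\mathrm{poly}(n)$ two-qubit gates. Rounding each gate to $\mathcal O(n)$ bits changes $p(U)$ by at most $2^{-n}$ for $T\le 2^n$. The key therefore has $r\,\mathrm{poly}(n)$ bits.

The proof replaces a Haar-random unitary by $W(I\oplus V)C$, where $V$ is Haar-random on one qubit fewer. A learner with a small ancilla experiences each use of $V$ as fresh noise. About half of its calls reach $V$, so only short words in $W$ and $C$ occur between consecutive uses, and designs control such words. After $L$ replacements the remaining Haar-random unitary is almost never reached, and we delete it.

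The difficulty is that different branches of a superposition use $V$ at different times, while the learner discards information in real time. We therefore count time by uses of $V$ and keep all discarded outcomes in the state. The resulting operators are very large, but they have only $(T+1)2^S$ essentially different columns.

### 4.1 Counting Time by Uses

Fix an experiment of dimension $d$, and let $N=T+1$. We work in $\mathcal K\otimes\mathrm{span}\{|h\rangle:|h|\le N\}$, so the length of the history serves as a clock. Let
$$G=\sum_{|h|\le T}\sum_eM_{h,e}\otimes|he\rangle\langle h| .$$
We use the following projectors:

- $H$ projects onto the histories of length $N$, and $O\le H$ onto the accepting ones.
- $\Pi$ projects onto the active subspace at lengths $0,\dots,T$.
- $D=I-\Pi-H$.
- $Q_j$ projects onto the histories of length $j$, and $E_h$ onto those with prefix $h$.

The operator $G$ is nilpotent, and it is isometric on the range of $\Pi+D$. Write $\operatorname{ran}\Pi=\mathbb C^d\otimes\mathcal N$. The following operator runs the experiment until it next uses the unitary or halts:
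$$R=(\Pi+H)\,G\,(I-DG)^{-1}\,\Pi .$$

**Lemma 4.** The operator $R$ is an isometry on $\operatorname{ran}\Pi$. Suppose the experiment calls $V$ and starts from $\psi\in\operatorname{ran}\Pi$ with empty history. Let $\phi_j$ be its state after the $j$-th instrument. Then
$$(\Pi+H)\sum_{j=1}^N\phi_j=\sum_{s=0}^TR\,(V\Pi R)^s\psi . \tag{2}$$

*Proof.* For $v\in\operatorname{ran}\Pi$, put $y=(I-DG)^{-1}v$. The sum $y=v+DGy$ is orthogonal, and so is $Gy=Rv+DGy$. Since $\|Gy\|=\|y\|$, we get $\|Rv\|=\|v\|$.

The vector $\phi=\sum_j\phi_j$ satisfies $\phi=G(\psi+V\Pi\phi+D\phi)$. Solving for the part in $\operatorname{ran}D$ gives $(\Pi+H)\phi=R(\psi+V\Pi\phi)$. Iterating this identity gives (2). ∎

The initial state is irrelevant, so we take $\psi=|x\rangle\otimes|o\rangle$. Here $|x\rangle$ is a uniformly random basis vector, and $|o\rangle\in\mathcal N$ is a fixed unit vector with empty history. For Haar-random $V$, define
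$$\bar p_c=\sum_{s<c}\mathbf E\|OR(V\Pi R)^s\psi\|^2,\qquad w=\sum_{j=1}^T\mathbf E\|\Pi\phi_j\|^2 .$$
Thus $w$ is the expected number of uses of $V$.

The terms on the right of (2) have different degrees in $V$, so they are orthogonal on average. (A random phase is used in the same way in [22].) It follows that
$$\bar p=\bar p_N,\qquad w=\sum_{c=1}^T(1-\bar p_c^{\,\rm all}), \tag{3}$$
where $\bar p_c^{\,\rm all}$ is $\bar p_c$ for the experiment that accepts every outcome.

We need three properties that an operator $Z$ may have, defined through its blocks $\langle h'|Z|h\rangle$.

- $Z$ is *extending* if the block vanishes unless $h$ is a prefix of $h'$.
- $Z$ is *tree-like* if the block vanishes unless one of $h,h'$ is a prefix of the other.
- $Z$ is *regular* if $\langle hz'|Z|hz\rangle$ never changes when $h$ is replaced by an equivalent history.

The operators $G$ and $R$ and the projectors $H,O,\Pi,D$ are extending and regular. The *column* of $Z$ at $h$ is $Z[h]=E_hZ|h\rangle$. For regular $Z$, columns at equivalent histories agree up to relabelling.

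**Lemma 5.**

1. If $A,B$ are extending and $Z$ is tree-like, then $A^\dagger ZB$ is tree-like. It is regular if $A$, $B$ and $Z$ are.
2. If $Z$ is Hermitian, tree-like and supported on lengths $0,\dots,T$, then $\|Z\|\le2N\max_h\|Z[h]\|$.

*Proof.* A nonzero term of $\langle h'|A^\dagger ZB|h\rangle$ involves an extension of $h$ and an extension of $h'$, one of which is a prefix of the other. Then $h$ and $h'$ are prefixes of a common string, so they are comparable. Regularity follows from the same expansion.

For the second claim, write $Z=Z_1+Z_2^\dagger$. Here $Z_1=\sum_hZ[h]\langle h|$, and $Z_2$ is $Z_1$ without its diagonal blocks. Columns at distinct histories of the same length have orthogonal ranges. Summing over the $N$ lengths bounds both $\|Z_1\|$ and $\|Z_2\|$ by $N\max_h\|Z[h]\|$. ∎

### 4.2 A Haar-Random Unitary Acts as Fresh Noise

For an operator $X$ on $\mathcal N$, define
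$$\mathcal T(X)=\overline{\rm tr}\big(R^\dagger(O+I\otimes X)R\big).$$
Call $X$ *admissible* if it is tree-like, regular and satisfies $0\le X\le I$. By Lemmas 4 and 5, the map $\mathcal T$ preserves admissibility, and
$$\|\mathcal T(X)-\mathcal T(X')\|\le\|X-X'\|. \tag{4}$$

Let $p_c^\circ=\langle o|\mathcal T^c(0)|o\rangle$. This is what $\bar p_c$ becomes when the successive factors $V$ are replaced by independent Haar-random unitaries. For an uncontrolled experiment, $p_N^\circ$ is the acceptance probability on $\Phi_{\rm dep}$.

**Proposition 1.** For $1\le c\le N$, we have $|\bar p_c-p_c^\circ|\le5N^4\sqrt{b/d}$.

We first bound the effect of a single use.

**Lemma 6.** Let $c^2\le d$. Let $\Psi$ be a holomorphic polynomial, homogeneous of degree $c-1$, with values in $\mathbb C^d\otimes\mathcal N'$ for some space $\mathcal N'$. If $\overline{\rm tr}\,Z=0$ and $V$ is Haar-random, then
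$$\big|\mathbf E\langle V\Psi(V),ZV\Psi(V)\rangle\big|\le\frac{c^2}d\big(\|Z\|+2\|Z^{\rm pt}\|\big)\,\mathbf E\|\Psi(V)\|^2 .$$

*Proof.* By Lemma 3 we may replace $V$ by $\xi$, at the cost of the first term. Write $\Psi=\sum_x|x\rangle\otimes\Psi_x$ and $Z=\sum|y'\rangle\langle y|\otimes Z_{y'y}$.

On holomorphic polynomials with the Gaussian inner product, the adjoint of multiplication by $\xi_{yx}$ is $d^{-1}\partial_{yx}$. Applying this twice gives
$$\mathbf E\langle\xi\Psi,Z\xi\Psi\rangle=\sum_x\mathbf E\langle\Psi_x,(\overline{\rm tr}\,Z)\Psi_x\rangle+\frac1{d^2}\sum_{x,y,x',y'}\mathbf E\langle\partial_{yx}\Psi_{x'},Z_{y'y}\,\partial_{y'x'}\Psi_x\rangle .$$

The first sum vanishes. The second sum is $\mathbf E\langle\zeta,(Z^{\rm pt}\otimes\mathbb F)\zeta\rangle$, where $\zeta=\sum|y,x,x'\rangle\otimes\partial_{yx}\Psi_{x'}$ and $\mathbb F$ swaps $x$ with $x'$. Euler's identity and Lemma 3 give
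$$\mathbf E\|\zeta\|^2=d(c-1)\,\mathbf E\|\Psi(\xi)\|^2\le2dc\,\mathbf E\|\Psi(V)\|^2 .$$
This yields the second term of the bound. ∎

*Proof of Proposition 1.* We may assume $N^2\le d$. For $0\le i<c$, let $q_i$ be the value of $\bar p_c$ when the first $i$ uses apply the same $V$ and later uses apply independent Haar-random unitaries. Then $q_0=p_c^\circ$ and $q_{c-1}=\bar p_c$. Put
$$\Psi=\Pi R(V\Pi R)^{i-1}\psi,\qquad Y=R^\dagger\big(O+I\otimes\mathcal T^{c-1-i}(0)\big)R,\qquad Z=Y-I\otimes\overline{\rm tr}\,Y .$$
Then $q_i-q_{i-1}=\mathbf E\langle V\Psi,ZV\Psi\rangle$ and $\|Z\|\le1$.

Each column of $Z$ has a domain of dimension $db$, so $\|Z[h]\|_2\le\sqrt{db}$. Partial transposition only permutes the entries of a column, and $Z^{\rm pt}$ is Hermitian and tree-like. Lemma 5 therefore gives $\|Z^{\rm pt}\|\le2N\sqrt{db}$.

By Lemma 6, $|q_i-q_{i-1}|\le5N^3\sqrt{b/d}$. Summing over $i$ finishes the proof. ∎

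### 4.3 Removing One Qubit

Let $\mathcal P$ be an $(a,S,T)$-experiment of dimension $2d\le2^n$, and let $g=(W,C)$ be a pair of unitaries of dimension $2d$. We define an experiment $\mathcal P_g$ of dimension $d$ on the same space $\mathcal K$. Its active subspace is $|1\rangle\otimes\mathbb C^d\otimes\mathbb C^b$. Its Kraus operators are $\hat CM_{h,e}\hat W$, with $\hat C$ omitted from the last instrument.

Then $\mathcal P_g$ is again an $(a,S,T)$-experiment, with the same equivalence classes. Running it on $V$ is the same as running $\mathcal P$ on $W(I\oplus V)C$.

**Proposition 2 (One level).** Let $W,C$ be independent samples from a $(6nr,2^{-4nr})$-design, and put $\eta=\sqrt{(b+r)/d}$. Then
$$\big\|\bar p(\mathcal P_g)-\bar p(\mathcal P)\big\|_{(r)}=\mathcal O(N^9\eta),\qquad\big\|w(\mathcal P_g)-\tfrac12w(\mathcal P)\big\|_{(r)}=\mathcal O(N^{10}\eta).$$

Both bounds are trivial unless $3N^2\le d$, which we assume for the rest of this subsection.

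We keep the symbols $\Pi$ and $R$ for the operators of $\mathcal P$. Split $\Pi=\Pi_0+\Pi_1$ according to the first qubit, so that $\operatorname{ran}\Pi_1=\mathbb C^d\otimes\mathcal N$. Define the contractions
$$K_g=\Pi_0C\,\Pi RW,\qquad J_g=(H+\Pi_1C\,\Pi)RW .$$
Both finish the current call of $\mathcal P$ and then run $\mathcal P$ onward. The operator $K_g$ keeps the part whose next call misses $V$. The operator $J_g$ keeps the part that reaches $V$ or halts. Sorting paths by the number of misses, as in Lemma 4, shows that the run operator of $\mathcal P_g$ is
$$R_g=\sum_{s=0}^TJ_gK_g^s\,\Pi_1 . \tag{5}$$

Let $\mathcal T_g$ be the corresponding map from Section 4.2, and let $\overline{\mathcal T}$ be its average over Haar-random $g$. This average also preserves admissibility. We will show that $\mathcal T_g(X)$ is close to $\overline{\mathcal T}(X)$ for each fixed admissible $X$.

**Lemma 7 (Moments of narrow matrices).** Let $F(g)$ be a matrix with $b$ columns and any number of rows.

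1. Suppose $g$ is Haar-random, $F$ is $\lambda$-Lipschitz in operator norm, and $\mathbf E\|Fu\|^2\le\sigma^2$ for every unit vector $u$. Then $\|F\|_{(r)}=\mathcal O(\sigma+\lambda\eta)$.
2. Suppose $\|F\|\le d$ everywhere, and $F$ has degree at most $3n$ in each of $W,\bar W,C,\bar C$. Then
$$\|F\|_{(r),\,\rm design}\le2\big(\|F\|_{(r),\,\rm Haar}+d^{-1/2}\big).$$

*Proof.* Take a $\frac12$-net of the unit sphere of $\mathbb C^b$ with at most $5^{2b}$ points. The norm $\|F\|$ is at most twice the maximum of $\|Fu\|$ over the net. By Lemma 2,
$$\mathbf{Pr}\big[\|F\|>2(\sigma+s)\big]\le5^{2b}e^{-ds^2/6\lambda^2}.$$
Integrating this tail proves the first claim.

For the second claim, note that $\|F\|^{2r}\le\mathrm{tr}\,(F^\dagger F)^r\le b\|F\|^{2r}$. The middle expression has degree at most $6nr$ in each of $W,\bar W,C,\bar C$. Replacing first $W$ and then $C$ by a Haar-random unitary changes its mean by at most $2\cdot2^{-4nr}bd^{2r}\le bd^{-r}$. Now take $2r$-th roots and use $b\le4^r$. ∎

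The next lemma is the main estimate. A column may contain arbitrarily many discarded outcomes, so a Lipschitz bound alone would not control its fluctuations.

**Lemma 8 (Columns concentrate).** Let $X$ be admissible and let $g$ be Haar-random. For every history $h$,
$$\big\|\big(\mathcal T_g(X)-\overline{\mathcal T}(X)\big)[h]\big\|_{(r)}=\mathcal O(N^4\eta).$$

*Proof.* Each of $W$ and $C$ occurs at most $N^2$ times in (5), always inside a product of contractions. Hence $\mathcal T_g(X)$ is $\mathcal O(N^2)$-Lipschitz.

Fix a unit vector $u\in\mathbb C^b$. For each length $m\ge|h|$, put $v_m(g)=Q_m\mathcal T_g(X)|u,h\rangle$. These vectors are the orthogonal pieces of $\mathcal T_g(X)[h]\,u$. By Lemma 7 it suffices to prove
$$\mathbf E\|v_m-\mathbf Ev_m\|^2=\mathcal O(N^6b/d). \tag{6}$$

We apply the variance bound of Lemma 2 to each coordinate of $v_m$. It is then enough to show that $\sum_{x,y}\|\partial_{xy}v_m\|^2=\mathcal O(N^6b)$ at every $g$. Here $\partial_{xy}$ differentiates the polynomial given by (5) with respect to the $(x,y)$ entry of one of $W,\bar W,C,\bar C$.

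Use the product rule, and split each term by the length $i$ of the history at the differentiated factor. This writes $\partial_{xy}v_m$ as a sum of at most $N^3$ terms of the form
$$z_{xy}=\overline{\rm tr}\big(A\,(|x\rangle\langle y|\otimes I)\,B\big).$$
The maps
$$B:\mathbb C^d\to\mathbb C^{2d}\otimes\mathbb C^b\otimes\mathbb C^{\Sigma^i},\qquad A:\mathbb C^{2d}\otimes\mathbb C^b\otimes\mathbb C^{\Sigma^i}\to\mathbb C^d\otimes\mathbb C^b\otimes\mathbb C^{\Sigma^m}$$
are contractions that do not depend on $x,y$.

The map $A$ is tree-like. If the derivative falls on $R_g$, this follows from Lemma 5. If it falls on $R_g^\dagger$, then $A$ is the adjoint of an extending operator.

Consequently $A$ preserves the prefix $k$ of length $\min(i,m)$. Put $B_k=E_kB$, so that $\sum_k\|B_k\|_2^2\le d$. Different prefixes contribute orthogonal parts of $z_{xy}$. We distinguish two cases.

*Case $i\le m$.* The restriction $A_k=A|k\rangle$ has a domain of dimension $2db$, so $\|A_k\|_2^2\le2db$. Applying Cauchy–Schwarz to each output coordinate gives
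$$\sum_{x,y}\|z_{xy}\|^2\le\frac1{d^2}\sum_k\sum_{x,y}\big\|A_k|x\rangle\big\|_2^2\,\big\|\langle y|B_k\big\|_2^2=\frac1{d^2}\sum_k\|A_k\|_2^2\|B_k\|_2^2\le2b .$$

*Case $i>m$.* The coordinates of $z_{xy}$ are indexed by $\beta\in[b]$ and $k\in\Sigma^m$. Each is the value at $Y=|x\rangle\langle y|$ of the linear functional
$$Y\mapsto d^{-1}\,\mathrm{tr}\big(\langle\beta,k|A\,(Y\otimes I)\,B_k\big).$$
Since $\|\langle\beta,k|A\|_2\le\sqrt d$, this functional is bounded in absolute value by $\|Y\|\,\|B_k\|_2/\sqrt d$. As $\|Y\|\le\|Y\|_2$, the squares of its values on the matrix units sum to at most $\|B_k\|_2^2/d$. Summing over $\beta$ and $k$ gives $\sum_{x,y}\|z_{xy}\|^2\le b$.

The triangle inequality over the $N^3$ terms now proves (6). ∎

Next we discard long runs of misses. Let $R_g'$ be the sum (5) restricted to $s<3n$, and define $\mathcal T_g'$ by using $R_g'$ in place of $R_g$.

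**Lemma 9 (Long runs are negligible).** For admissible $X$, under both the Haar measure and the design,
$$\big\|\mathcal T_g(X)-\mathcal T'_g(X)\big\|_{(r)}=\mathcal O(N^4\eta).$$

*Proof.* There is nothing to prove if $3n>T$, so assume $3n\le T$.

Let $|\Omega\rangle$ be maximally entangled between $\mathbb C^d$ and a reference system. For an operator $A$ on $\operatorname{ran}\Pi_1$, let $|A|$ be the operator norm of the map $v\mapsto(A\otimes I)(|\Omega\rangle\otimes v)$ on $\mathcal N$. Then
$$\|\overline{\rm tr}(A^\dagger ZB)\|\le|A|\,\|Z\|\,|B| .$$

Define the matrix $F_h(g):u\mapsto(K_g^{3n}\otimes I)(|\Omega\rangle\otimes|u,h\rangle)$, and let $\Delta=\max_h\|F_h(g)\|$. Distinct histories of one length have orthogonal images, so $|K_g^{3n}\Pi_1|\le N\Delta$. It follows that $|R_g-R_g'|\le N^2\Delta$. Since $|R_g|\le1$ and $|R_g'|\le N$,
$$\|\mathcal T_g(X)-\mathcal T_g'(X)\|\le2N^3\Delta . \tag{7}$$

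To bound $\Delta$, fix $W$, $h$ and a unit vector $u$, and let $C$ be Haar-random. Put $y_s=(K_g^s\otimes I)(|\Omega\rangle\otimes|u,h\rangle)$. Then $y_s=\Pi_0C\Psi$, where $\Psi=\Pi RWy_{s-1}$ is holomorphic and homogeneous of degree $s-1$ in $C$.

Apply Lemma 6 in dimension $2d$ to $Z=(|0\rangle\langle0|-\frac12I)\otimes I$, which equals its partial transpose. For $s\le3n\le T$ this gives
$$\mathbf E\|y_s\|^2\le\Big(\frac12+\frac{3s^2}{4d}\Big)\mathbf E\|y_{s-1}\|^2\le\frac34\,\mathbf E\|y_{s-1}\|^2 .$$
Hence $\mathbf E\|F_hu\|^2\le(3/4)^{3n}\le1/d$.

The matrix $F_h$ is $\mathcal O(N)$-Lipschitz, has norm at most one, and has degree $3n$. The two parts of Lemma 7 give $\|F_h\|_{(r)}=\mathcal O(N\eta)$ under either measure.

The norm of $F_h$ depends only on the class of $h$, and there are at most $N2^S\le4^r$ classes. Therefore $\|\Delta\|_{(r)}=\mathcal O(N\eta)$, and (7) finishes the proof. ∎

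*Proof of Proposition 2.* Fix an admissible $X$, and put $Z_g=\mathcal T_g'(X)-\overline{\mathcal T}(X)$. By Lemmas 8 and 9, every column satisfies $\|Z_g[h]\|_{(r)}=\mathcal O(N^4\eta)$ under the Haar measure.

These columns have degree at most $3n$ in each of $W,\bar W,C,\bar C$, and norm at most $N^2+1\le d$. By Lemma 7, the same estimate holds under the design.

The operator $Z_g$ is Hermitian, tree-like and regular, so its columns have at most $N2^S\le4^r$ different norms. Lemma 5 gives $\|Z_g\|_{(r)}=\mathcal O(N^5\eta)$. Using Lemma 9 once more, we obtain under either measure
$$\big\|\mathcal T_g(X)-\overline{\mathcal T}(X)\big\|_{(r)}=\mathcal O(N^5\eta). \tag{8}$$

The operators $X_c=\overline{\mathcal T}^{\,c}(0)$ are admissible and do not depend on $g$. By (4),
$$\|\mathcal T_g^c(0)-X_c\|\le\sum_{i<c}\|\mathcal T_g(X_i)-\overline{\mathcal T}(X_i)\| .$$
Together with (8) and Proposition 1, this gives
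$$\big\|\bar p_c(\mathcal P_g)-\langle o|X_c|o\rangle\big\|_{(r)}=\mathcal O(N^6\eta)\qquad(1\le c\le N)$$
under either measure.

The constant $\langle o|X_c|o\rangle$ is the same for both measures. We may therefore replace it by the Haar average of $\bar p_c(\mathcal P_g)$. The same argument applies to $\bar p_c^{\,\rm all}$. By (3), the quantities $\bar p(\mathcal P_g)$ and $w(\mathcal P_g)$ are within $\mathcal O(N^6\eta)$ and $\mathcal O(N^7\eta)$ of their Haar averages in $(r)$-norm. This is within the claimed bounds.

It remains to compute the two averages. If $W$ is Haar-random, then $W(I\oplus V)C$ is Haar-random and independent of $C$. So the first average is $\bar p(\mathcal P)$. The state of $\mathcal P$ before any call is also independent of $C$, and $\mathbf E\,C^\dagger\Pi_1C=\frac12\Pi$. So the second average is $\frac12w(\mathcal P)$. ∎

### 4.4 Proof of Theorem 1

We may assume $T^6\gamma^{1/6}\le1$. Let $\mathcal P_0$ be the given experiment, and set $\mathcal P_{\ell+1}=(\mathcal P_\ell)_{(W_\ell,C_\ell)}$. Then $p(U)$ is the acceptance probability of $\mathcal P_L$ on the identity.

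Apply Proposition 2 at each level, conditioned on the earlier levels. At level $\ell$ we have $\eta=\sqrt{2^{\ell+1}\gamma}$. These values sum to $\mathcal O(\gamma^{1/3})$, and $2^{-L}\le2\gamma^{1/3}$. Therefore
$$\|\bar p(\mathcal P_L)-\bar p(\mathcal P_0)\|_{(r)}=\mathcal O(N^9\gamma^{1/3}), \tag{9}$$
$$\|w(\mathcal P_L)\|_{(r)}\le T2^{-L}+\mathcal O(N^{10}\gamma^{1/3})=\mathcal O(N^{10}\gamma^{1/3}). \tag{10}$$

We now use the hybrid argument of Bennett, Bernstein, Brassard and Vazirani [23]. Replacing $V$ by the identity in $\mathcal P_L$ moves the final vector by at most $2\sum_j\|\Pi\phi_j\|$, where the $\phi_j$ are the states of the run with $V$. Averaging over Haar-random $V$ and applying Cauchy–Schwarz gives
$$|p(U)-\bar p(\mathcal P_L)|\le4\sqrt{T\,w(\mathcal P_L)} .$$
By (10), the right side has $(r)$-norm $\mathcal O(T^6\gamma^{1/6})$. Under our assumption, (9) is also $\mathcal O(T^6\gamma^{1/6})$. This proves the moment bound, and Markov's inequality gives the tail bound.

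For an uncontrolled experiment, Proposition 1 shows that $\bar p$ is within $5N^4\sqrt\gamma$ of the acceptance probability on $\Phi_{\rm dep}$. Enlarging $c_0$ absorbs this term. ∎

### 4.5 Necessity of the Ingredients

The design property alone does not imply Theorem 1. The example below matches spectral moments, an idea also used to construct designs in [24].

**Proposition 3.** For $1\le t\le2^{n-3}$, there are an exact $t$-design and an uncontrolled $(0,0,T)$-experiment with $T\le2t$ such that the following holds. The experiment accepts the design with probability at least $1-4t/2^n$, and accepts $\Phi_{\rm dep}$ with probability $2^{-n}$.

*Proof.* Let $T$ be the power of two with $t<T\le2t$. Put $U=W(V\oplus\Lambda)W^\dagger$, where $W$ and $V$ are Haar-random of dimensions $2^n$ and $T$. The diagonal matrix $\Lambda$ contains each $T$-th root of unity equally often.

For $0<|j|\le t$ we have $\mathrm{tr}\,U^j=\mathrm{tr}\,V^j$. For a conjugation-invariant measure, the moments in Definition 1 are determined by the joint moments of these traces of weighted degree at most $t$ on each side. Under the Haar measure, these joint moments are the same in every dimension at least $t$ [25]. So $U$ is an exact $t$-design.

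The experiment prepares $U^T|0\rangle$ and tests for $|0\rangle$. Since $\mathbf E\langle0|U^T|0\rangle=1-T/2^n$, it accepts with probability at least $1-4t/2^n$. On $\Phi_{\rm dep}$ the final state is maximally mixed. ∎

**Remark 1.** For $a\ge1$, no ensemble of unitaries looks depolarizing beyond $\mathcal O(4^{n-a})$ calls, once $S$ exceeds a constant times $n$. Apply the same random unitary to two successive outputs, keep $a$ qubits of each, and run a swap test. The average purity exceeds the depolarizing value by $(2^a-2^{-a})/(2^n+1)\ge2^{a-n-1}$, which repetition detects. Thus, for polynomial $S$, the range $T=2^{\Omega(n-a)}$ in the last claim of Theorem 1 is optimal up to the constant in the exponent.

**Remark 2.** The key must grow with $S$. If it has $\kappa$ bits, then $\mathcal O(\kappa)$ classical shadows of $U|0\rangle$ estimate its fidelity with every candidate state [26]. With the measurement bases fixed in advance, the outcomes occupy $\mathcal O(n\kappa)$ bits.

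## 5 Lower Bounds for Learning from Coherent Statistical Queries

**Theorem 2.** Let $U$ and $\epsilon$ be as in Theorem 1. Consider an algorithm with unlimited memory and computation that makes $q$ queries to $\mathsf{CStat}_U$. Each query is an $(a,S,T)$-experiment with tolerance $\tau\ge2\epsilon$, and the algorithm outputs a description of a state $\sigma$. Then, for some valid oracle,
$$\mathbf{Pr}\big[\langle0|U^\dagger\sigma U|0\rangle\ge\tfrac12\big]\le q\,4^{-r}+2^{2-n}.$$
In particular, for large $n$, learning $U$ to diamond distance $1/2$ with constant probability requires $\Omega(4^r)$ queries.

*Proof.* Let the oracle answer $\bar p$ whenever this is a valid answer, and $p(U)$ otherwise.

Fix the algorithm's random choices, and consider the run in which every answer is $\bar p$. Its queries and its output $\sigma_0$ do not depend on $U$. By Theorem 1, the real run differs from this one with probability at most $q4^{-r}$.

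Averaging over $W_0$ gives $\mathbf E\langle0|U^\dagger\sigma_0U|0\rangle\le2^{1-n}$. Markov's inequality then gives the stated bound.

Finally, a channel within diamond distance $1/2$ of $U$ maps $|0\rangle$ to a state of fidelity at least $1/2$ with $U|0\rangle$. Here the diamond distance is half the diamond norm, as in [1]. ∎

For example, take $a=\lfloor0.99n\rfloor$ and any polynomial $r\ge S+n$. Then $U$ has polynomial size, and the bound holds for some $T=2^{\Omega(n)}$ and $\tau=2^{-\Omega(n)}$. Taking $r=\lfloor2^{n/4}\rfloor$ instead gives a doubly exponential bound. So both regimes of [1] persist with ancillas and exponentially many sequential uses per query.

## 6 Application to Encryption with a Unitary Device

Consider a device that encrypts $m\in\{0,1\}^n$ as $U|m\rangle$. The key holder decrypts by applying $U^\dagger$ and measuring. The device has no internal state and uses no randomness.

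In the chosen-plaintext game, a challenger draws a secret bit $\beta$. In each of $T$ rounds, the adversary does one of two things:

- It calls the device on a register of its choice.
- It submits two strings $m_0,m_1$ and receives $U|m_\beta\rangle$.

The adversary keeps at most $a$ further qubits and $S$ bits while a round is being served. At the end it guesses $\beta$.

**Theorem 3.** For $U$ and $\epsilon$ as in Theorem 1, the adversary guesses $\beta$ with probability at most $\frac12+\epsilon$.

*Proof.* For each value of $\beta$, the adversary and the challenger together form an uncontrolled $(a,S,T)$-experiment, which accepts when the guess is $1$. On $\Phi_{\rm dep}$ the two experiments have the same acceptance probability. By Theorem 1, their acceptance probabilities on $U$ differ by at most $2\epsilon$. ∎

No deterministic, stateless classical cipher has this property once the adversary can store a ciphertext and compare it with a later one. A design of order $t$ does not guarantee it either, since the design in Proposition 3 decrypts almost all of its own ciphertexts in fewer than $2t$ further calls. By Remark 2, the scheme suits a device whose description is too large for the adversary to store.

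## 7 Conclusion and Future Work

We have constructed polynomial-size circuits that look Haar-random, without assumptions and without noise, to exponentially long forward-query experiments with few ancillas and bounded classical memory. This extends the design lower bounds of [1] from a single use of the process to coherent experiments, and turns them into a security proof.

Three questions remain open.

1. Our proof requires $a<n$. With a larger ancilla, the learner can compare two outputs, and a Haar-random unitary no longer acts as fresh noise. We do not know whether (1) is still indistinguishable from Haar in that regime.
2. We do not handle calls to $U^\dagger$.
3. Our argument uses the nested structure of (1). It would be interesting to know whether ordinary random circuits of polynomial depth have the same property.

## References

1. C. Wadhwa and M. Doosti. "Learning quantum processes with quantum statistical queries". Quantum 9, 1739 (2025).
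2. C. Wadhwa and M. Doosti. "Noise-tolerant learnability of shallow quantum circuits from statistics and the cost of quantum pseudorandomness". arXiv:2405.12085.
3. Z. Ji, Y.-K. Liu and F. Song. "Pseudorandom quantum states". CRYPTO (2018).
4. F. Ma and H.-Y. Huang. "How to construct random unitaries". STOC (2025).
5. S. Ghosh, S. Subramanian and W. Zhan. "Unconditional pseudorandomness against shallow quantum circuits". arXiv:2507.18796.
6. G. Alagic, C. Majenz and A. Russell. "Efficient simulation of random states and random unitaries". arXiv:1910.05729.
7. D. Aharonov, J. Cotler and X.-L. Qi. "Quantum algorithmic measurement". Nature Communications 13, 887 (2022).
8. S. Chen, J. Cotler, H.-Y. Huang and J. Li. "Exponential separations between learning with and without quantum memory". FOCS (2021).
9. M. Ajtai and A. Wigderson. "Deterministic simulation of probabilistic constant depth circuits". FOCS (1985).
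10. E. Haramaty, C. H. Lee and E. Viola. "Bounded independence plus noise fools products". SIAM Journal on Computing 47 (2018).
11. M. Forbes and Z. Kelley. "Pseudorandom generators for read-once branching programs, in any order". FOCS (2018).
12. L. Chen, C. Jin, R. Williams and H. Wu. "Truly low-space element distinctness and subset sum via pseudorandom hash functions". SODA (2022).
13. M. Arapinis, M. Delavar, M. Doosti and E. Kashefi. "Quantum physical unclonable functions: Possibilities and impossibilities". Quantum 5, 475 (2021).
14. M. Doosti, N. Kumar, E. Kashefi and K. Chakraborty. "On the connection between quantum pseudorandomness and quantum hardware assumptions". arXiv:2110.11724.
15. N. Kumar, R. Mezher and E. Kashefi. "Efficient construction of quantum physical unclonable functions with unitary t-designs". arXiv:2101.05692.
16. R. Raz. "Fast learning requires good memory: A time-space lower bound for parity learning". FOCS (2016).
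17. I. Damgård, S. Fehr, L. Salvail and C. Schaffner. "Cryptography in the bounded quantum-storage model". FOCS (2005).
18. C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger and X. Tan. "Incompressibility and spectral gaps of random circuits". arXiv:2406.07478.
19. E. Meckes and M. Meckes. "Spectral measures of powers of random matrices". Electronic Communications in Probability 18 (2013).
20. A. Harrow. "Approximate orthogonality of permutation operators, with application to quantum information". Letters in Mathematical Physics 114 (2024).
21. B. Collins and P. Śniady. "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group". Communications in Mathematical Physics 264 (2006).
22. E. Tang and J. Wright. "Are controlled unitaries helpful?" Preprint (2025).
23. C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. "Strengths and weaknesses of quantum computing". SIAM Journal on Computing 26 (1997).
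24. C.-F. Chen, J. Docter, M. Xu, A. Bouland and P. Hayden. "Efficient unitary T-designs from random sums". Preprint (2024).
25. P. Diaconis and S. Evans. "Linear functionals of eigenvalues of random matrices". Transactions of the American Mathematical Society 353 (2001).
26. H.-Y. Huang, R. Kueng and J. Preskill. "Predicting many properties of a quantum system from very few measurements". Nature Physics 16 (2020).
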